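# Deriving String Kernels from Deep Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent layers derived from string kernels are stacked and gated in practice, and the original kernel then no longer describes them. We determine how far these additions take them. Consider a constant-depth network whose gates depend on lower layers, with arbitrary width, exact real arithmetic and polylogarithmic weight norms. On strings of length at most $L$, it is uniformly approximated by one ungated string kernel layer of order $\tilde O(L^{3/4})$, and the exponent $3/4$ is optimal. Giving each gap its own decay lowers the optimal exponent to $1/2$. This yields an explicit kernel whose norm bound for these networks has the best exponent of any kernel over large vocabularies. The proofs rest on a general theorem relating string kernel order to approximate polynomial degree. It also shows that a regular language is linearly separable by a string kernel of sublinear order exactly when it is star-free.

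## 1 Introduction

Gated linear recurrences have become a standard way to process sequences. Lei et al. (2017) obtained an early family of them from the string kernel

$$K_n(x,y)=\sum_{u\in\Sigma^n}\binom xu\binom yu, \tag{1}$$

where $\binom xu$ counts the occurrences of $u$ as a subsequence of $x$. One of their layers evaluates a decayed version of this kernel against learned reference sequences. Their strongest models stack several layers and replace the decay by a gate. Selective state space models (Gu & Dao, 2023) use the same two ingredients.

The derivation says little about these stronger models. Stacking leads to a new kernel at each depth, with no quantitative norm bound, and gating makes the kernel depend on the trained weights. On the other hand, every function on strings of length at most $L$ is a linear combination of subsequence counts of order at most $L$. The question is therefore quantitative: what order does a string kernel need to match a deep gated network?

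We answer it up to logarithmic factors.

| Network to be matched | One decay or gate per unit, as in Lei et al. | One constant decay per gap |
|---|---|---|
| Gates read lower layers | $\tilde\Theta(L^{3/4})$ | $\tilde\Theta(L^{1/2})$ |
| Gates also read their own layer | $\Theta(L)$ | $\Theta(L)$ |

*Table 1: Worst-case order of a single layer approximating a network of constant depth and polylogarithmic weight norms.*

Three results accompany the table:

- For every function on strings, the required order lies between an approximate degree $d$ and $\tilde O(\sqrt{Ld})$.
- Every star-free language has order $\tilde O(L^{3/4})$. Every other regular language needs order $\Omega(L)$, even for linear separation.
- One parameter-free kernel approximates all networks in the first row with norm $\exp(\tilde O(\sqrt L))$, for vocabularies of polynomial size. No kernel improves this exponent once the vocabulary has $L$ words.

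Section 2 treats general functions, Section 3 gated networks, and Section 4 kernel norms. All proofs are in the supplementary material.

## 2 From Polynomials to String Kernels

**Notations.** The alphabet $\Sigma$ is finite with at least two letters, $L\ge2$, and $0<\epsilon\le1/3$. Let $X_L$ be the set of strings of length at most $L$. A tuple $\mathbf i=(i_1<\dots<i_n)$ of positions in $x$ spells the word $x_{\mathbf i}$. Its *gaps* are $g_j=i_{j+1}-i_j-1$ for $0\le j\le n$, where $i_0=0$ and $i_{n+1}=|x|+1$. We set $0^0=1$ and $\log=\log_2$. A tilde hides powers of $\log L$.

**String Kernel NNs.** A *unit* of order $n$ has arbitrary token scores $w_j:\Sigma\to\mathbb R$ and computes

$$c_0[t]=\lambda_0^t,\qquad c_j[0]=0,\qquad c_j[t]=\lambda_jc_j[t-1]+c_{j-1}[t-1]\,w_j(x_t)\quad(1\le j\le n).$$

Its output is $c_n[|x|]$. For constant decays this equals

$$\sum_{\mathbf i}\ \prod_{j=1}^n w_j(x_{i_j})\prod_{j=0}^n\lambda_j^{g_j}. \tag{2}$$

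We distinguish three types of unit.

- **Plain:** every $\lambda_j$ is $1$.
- **Tied:** $\lambda_0=1$ and $\lambda_1=\dots=\lambda_n=\lambda(x_t)$, where each unit has its own function $\lambda:\Sigma\to[0,1]$. These include the pre-activation states of Lei et al. with constant, learned or token-gated decay.
- **Untied:** $\lambda_0,\dots,\lambda_n$ are separate constants in $[0,1]$.

A *layer* of order $n$ is a linear combination of any number of units of order at most $n$. Plain layers of order $n$ form the reproducing kernel Hilbert space (RKHS) of $K_0+\dots+K_n$. We write $\mathrm{ord}^{\rm plain}_\epsilon(f)$ for the least order of a plain layer within $\epsilon$ of $f$ throughout $X_L$, and likewise for the other types.

**Padded Degree.** Add a blank letter $\bot$, and let $\bar z$ be the string $z$ with its blanks deleted. A *polynomial of degree $d$* on $(\Sigma\cup\{\bot\})^{4L}$ is a sum of functions that each depend on at most $d$ coordinates. Let $\deg_\epsilon(f)$ be the least degree of a polynomial $p$ such that $|p(z)-f(\bar z)|\le\epsilon$ whenever $|\bar z|\le L$.

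### 2.1 Kernel Order as Polynomial Degree

A polynomial can address individual positions, whereas the kernel (1) sees only their relative order. The first theorem bounds the cost of this restriction.

**Theorem 1.** *Let $f:X_L\to[-1,1]$ and $d=\deg_\epsilon(f)$. With absolute implied constants,*

1. $\mathrm{ord}^{\rm untied}_{2\epsilon}(f)=O\big(d\log^4(L/\epsilon)\big)$;
2. $\mathrm{ord}^{\rm plain}_{3\epsilon}(f)=O\big(\sqrt{Ld}\,\log^{5/2}(L/\epsilon)\big)$;
3. $\mathrm{ord}^{\rm plain}_{\epsilon}(f)\ge d$.

The proof assigns addresses to the letters through a random search tree whose pivots are medians of small samples. The tree is balanced enough to fit in $4L$ slots. The probability of any partial construction of it is a mixture of products $\prod_j\lambda_j^{g_j}$, which are exactly the weights in (2).

The loss in part 2 is necessary, even for a very simple property. Let $\chi_{\mathtt{bb}}$ be $+1$ on strings over $\{\mathtt a,\mathtt b\}$ with two consecutive $\mathtt b$'s, and $-1$ on the others. Its padded degree is $\tilde O(\sqrt L)$ (Appendix D).

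**Proposition 1.** $\mathrm{ord}^{\rm tied}_{1/3}(\chi_{\mathtt{bb}})=\tilde\Omega(L^{3/4})$ *and* $\mathrm{ord}^{\rm untied}_{1/3}(\chi_{\mathtt{bb}})=\Omega(\sqrt L)$.

Plain units are tied, so the first bound applies to them too.

### 2.2 Connection to Regular Languages

A language is *star-free* if it is built from finite languages by concatenation and Boolean operations.

**Theorem 2.** *Let $\chi$ be the $\pm1$ indicator of a fixed regular language.*

1. *If the language is star-free, then $\mathrm{ord}^{\rm plain}_{1/3}(\chi)=\tilde O(L^{3/4})$ and $\mathrm{ord}^{\rm untied}_{1/3}(\chi)=\tilde O(\sqrt L)$.*
2. *Otherwise, every plain layer that has the sign of $\chi$ on $X_L$ has order $\Omega(L)$.*

In other words, detecting one contiguous bigram is already as hard for the string kernel as any star-free property, up to logarithms.

Part 1 has a consequence outside kernel methods. Sort a list of $L$ (key, letter) pairs by key and apply a fixed star-free test to the resulting string. A count $\binom xu$ of the sorted string is a sum of functions of $|u|$ list entries. Every such problem therefore has approximate degree $\tilde O(L^{3/4})$ in the entries, whatever the range of the keys.

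## 3 From Gated NNs to String Kernels

**Gated Networks.** A network of *depth* $D$ and *gain* $B\ge2$ has finitely many scalar cells, arranged in levels $1,\dots,D$. For a given cell $c$, let $h[t]$ list the values of all cells in lower levels. The cell forms a vector $s[t]$ of at most $B$ read-outs

$$s_k[t]=\big\langle \mathbf w_k,(h[t-1],h[t])\big\rangle,\qquad\|\mathbf w_k\|_1\le1 .$$

It starts from $c[0]\in[-1,1]$ and follows

$$c[t]=(1-\rho_t)\,c[t-1]+\rho_t\,v_t, \tag{3}$$

with write rate $\rho_t=\rho(x_t,s[t])\in[0,1]$ and value $v_t=v(x_t,s[t])\in[-1,1]$. For every token $a$ and all $s,s'$ with entries in $[-1,1]$, we require

$$|v(a,s)-v(a,s')|\le B\|s-s'\|_\infty,\qquad \rho(a,s')\le e^{B\|s-s'\|_\infty}\rho(a,s). \tag{4}$$

The output is the final value of one cell.

The width, the precision, the gate biases and the dependence on the token are unrestricted. The definition covers the normalized input-gated networks of Lei et al. and normalized selective state space layers with real diagonal decay (Appendix A). A gain of order $\log L$ already lets a sigmoid gate switch between overwriting a cell and holding it for the whole input.

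Throughout, for a sufficiently large absolute constant $C$,

$$A=\big(B^D\epsilon^{-1}\log L\big)^{CD}.$$

For fixed $D$ and $\epsilon$, this factor is polylogarithmic in $L$ whenever $B$ is.

### 3.1 Deep Networks as Low-Degree Polynomials

**Theorem 3.** *If a gated network of depth $D$ and gain $B$ computes $f$, then $\deg_\epsilon(f)\le A\sqrt L$.*

One cell can compute an OR and so may need degree $\sqrt L$. Composing approximations level by level would give $L^{D/2}$, which says nothing beyond the first level. The theorem shows that the square root is paid only once. We prove it by approximating the network with an average of Boolean flip-flop cascades and analysing each cascade as a whole.

### 3.2 Deep Networks as Single Layers

We can now state the main result.

**Theorem 4.**

1. *If a gated network of depth $D$ and gain $B$ computes $f$, then*
$$\mathrm{ord}^{\rm tied}_\epsilon(f)\le\mathrm{ord}^{\rm plain}_\epsilon(f)\le A\,L^{3/4},\qquad \mathrm{ord}^{\rm untied}_\epsilon(f)\le A\,L^{1/2}.$$
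2. *A network over $\{\mathtt a,\mathtt b\}$ with two cells and gain $O(\log L)$ computes a function $f_0$ with*
$$\mathrm{ord}^{\rm tied}_{1/4}(f_0)=\tilde\Omega(L^{3/4}),\qquad \mathrm{ord}^{\rm untied}_{1/4}(f_0)=\Omega(L^{1/2}).$$

The upper bounds depend on neither the width nor the vocabulary. The lower bounds allow the approximating layer unlimited width and weights.

Some limit on the gain is needed. A cell with $\rho=L^{-2}$ and $v=\pm1$, followed by a clipped linear map of slope $2L^2$, computes majority on strings of odd length. Majority has linear approximate degree (Paturi, 1992).

### 3.3 Gates with Feedback

Lei et al. also consider sigmoid gates that read the previous state of their own layer. This change removes the saving.

**Proposition 2.** *Two cells of the form (3), whose values depend only on the token and whose sigmoid gates read each other's previous state with weights $O(\log L)$, can compute a function with $\mathrm{ord}_{1/4}=\Omega(L)$ for all three types of layer.*

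## 4 An Optimal Kernel with Untied Decay

Learning guarantees depend on the RKHS norm. For a kernel $K$, define the scale-invariant quantity

$$\|f\|_{K,\epsilon}=\max_{x\in X_L}\sqrt{K(x,x)}\cdot\inf\big\{\|G\|_K:\ |G-f|\le\epsilon\text{ on }X_L\big\}.$$

We compare two kernels that have no parameters and do not depend on $L$.

**Plain Kernel.** Let $K^{\rm pl}=\sum_{n\ge0}K_n/(n!)^2$.

**Untied Kernel.** Drawing each decay in (2) independently and uniformly from $[0,1]$ leads to

$$K^\star(x,y)=\sum_{n\ge0}\frac1{(n!)^2}\sum_{|\mathbf i|=|\mathbf i'|=n}\mathbf 1[x_{\mathbf i}=y_{\mathbf i'}]\prod_{j=0}^n\frac1{1+g_j+g'_j},$$

where $g'_j$ are the gaps of $\mathbf i'$ in $y$. A dynamic program over $n$ and the last matched pair of positions evaluates it in $O(L^5)$ arithmetic operations.

**Theorem 5.**

1. *If a gated network of depth $D$ and gain $B$ computes $f$, then*
$$\log\|f\|_{K^\star,\epsilon}\le A\,L^{1/2}\log|\Sigma|,\qquad\log\|f\|_{K^{\rm pl},\epsilon}\le A\,L^{3/4}\log|\Sigma|.$$
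2. *If $|\Sigma|\ge L$, then for every nonzero kernel $K$ on $X_L$, some one-cell network of gain $2$ has $\log\|f\|_{K,1/4}=\Omega(L^{1/2})$.*
3. *For every nonzero kernel $K=\sum_n\beta_nK_n$ on $X_L$ with $\beta_n\ge0$, we have $\log\|f_0\|_{K,1/4}=\tilde\Omega(L^{3/4})$.*

Suppose $A$ is polylogarithmic and $L\le|\Sigma|\le L^{O(1)}$. Then no kernel, including a recursively constructed deep one, has a better exponent than the shallow kernel $K^\star$. No reweighting of the kernels (1) reaches that exponent.

Part 1 also gives a learning algorithm. For a convex $1$-Lipschitz loss, empirical risk minimization on $m$ samples over a ball of normalized radius $R$ has expected excess risk $O(R/\sqrt m)$ (Bartlett & Mendelson, 2002). Hence, under any distribution, a convex program of size $\exp(O(A\sqrt L\log|\Sigma|))$ comes within $2\epsilon$ of the best network of depth $D$ and gain $B$.

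## 5 Related Work

**Kernels and Recurrent Networks.** The string kernel is due to Lodhi et al. (2002). Lei et al. (2017) prove RKHS membership for deep networks with constant decay, following the feed-forward analysis of Zhang et al. (2016). Chen et al. (2019) develop related recurrent kernel networks. Fermanian et al. (2021) embed continuous-time RNNs in a signature RKHS under a smallness condition on the weights. Muca Cirone et al. (2024) use signatures to describe the uniform closure of selective state space models. These works do not determine the order required at a given length. Separate exponential weights on gaps have been used as time series features by Diehl & Krieg (2023).

**Formal Languages.** Kontorovich et al. (2006) show that piecewise testable languages, a subclass of the star-free ones, are linearly separable by subsequence indicators. Clark et al. (2011) study languages defined by hyperplanes in string kernel spaces. Sarrof et al. (2024) relate finite-precision state space models with nonnegative gates to star-free languages and flip-flop cascades. Our reduction to cascades is randomized, which lets it handle real states and unbounded width. Subsequence counts of order $O(\sqrt L)$ determine a string (Krasikov & Roditty, 1997), but that concerns arbitrary decoders, whereas a kernel machine is linear.

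**Approximate Degree.** Two results are closest to ours. Aaronson et al. (2019) prove that star-free languages have quantum query complexity $\tilde O(\sqrt L)$, and Lee & Santha (2026) improve the dependence on the size of the monoid. Theorem 3 is an analogue for networks with no bound on the state space. Sherstov (2018) and Bun et al. (2018) show that surjectivity has approximate degree $\tilde\Theta(L^{3/4})$. Proposition 1 is a reduction from the lower bound of Bun et al. Theorem 2 extends the upper bound to every star-free test on a sorted list.

**Borrowed Techniques.** The last step of Theorem 1 follows Sherstov (2018): expand into conjunctions of controlled total weight, then approximate each to very small error. Sample-median pivots come from quicksort, and the sampling of read-outs is Maurey's method (Pisier, 1981). Appendix E uses a game in the style of Karchmer & Wigderson (1990), with weights suggested by the relation between formulas and the adversary bound (Laplante et al., 2006). It is related to quantum divide and conquer (Childs et al., 2022). Theorem 5(2) restates the known hardness of disjointness (Razborov, 2003), which we prove by the pattern matrix method (Sherstov, 2011).

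## 6 Conclusion

Constant depth and input-dependent gates are worth order $\tilde\Theta(L^{3/4})$ to the string kernel, and order $\tilde\Theta(\sqrt L)$ once its decays are untied. Feedback through the gates is worth linear order. These statements concern order and norm, and the approximating layers may be very wide. We have not optimized the dependence of $A$ on depth. We also leave open whether star-free languages admit an exponent below $3/4$ when only the sign must be correct.

---

# Supplementary Material

The proofs use the following published results.

**F1** (Buhrman et al., 1999, after symmetrization). For $0<\eta\le1/3$, some univariate polynomial $q$ of degree $O(\sqrt{L\log(1/\eta)})$ satisfies $|q(y)-\mathbf 1[y=0]|\le\eta$ for $y=0,\dots,L$.

**F2** (Nisan & Szegedy, 1994). Approximating OR on $m$ bits within $1/3$ requires degree $\Omega(\sqrt m)$.

**F3** (Bun et al., 2018). For $R$ a power of two and some $M=O(R)$, consider the $0/1$ function indicating that a list in $[R]^M$ contains every element of $[R]$. Approximating it within $1/3$ requires degree $\tilde\Omega(R^{3/4})$. Measuring degree in entries or in bits changes it by at most a factor $\log R$.

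**F4** (Lee et al., 2011). Let $\Gamma$ be finite and $F:\Gamma^N\to\{\pm1\}$. Suppose vectors $u_{z,t},v_{z,t}$ satisfy, for all $z,z'$,

$$\sum_{t:z_t\ne z'_t}\langle u_{z,t},v_{z',t}\rangle=\mathbf 1[F(z)\ne F(z')],\qquad\sum_t\|u_{z,t}\|^2\le T,\qquad\sum_t\|v_{z,t}\|^2\le T.$$

Then $F$ has bounded-error quantum query complexity $O(T)$, with an absolute constant.

**F5** (Beals et al., 2001, with majority voting). A Boolean-valued function of bounded-error quantum query complexity $T$ is within $\epsilon$ of a polynomial of degree $O(T\log(1/\epsilon))$.

**F6** (Schützenberger, 1965; Aaronson et al., 2019). A regular language is star-free if and only if its syntactic monoid is aperiodic. In that case, membership at length $N$ has quantum query complexity $\tilde O(\sqrt N)$.

## A Examples of Gated Networks

**Kernel NNs.** Let $h[t]$ be the output of the preceding layer. The normalized input-gated layer of Lei et al. is

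$$\mathbf c_j[t]=\lambda_t\odot\mathbf c_j[t-1]+(1-\lambda_t)\odot\mathbf c_{j-1}[t-1]\odot W^{(j)}h[t],\qquad\lambda_t=\sigma(Uh[t]+\mathbf b),$$

with $\mathbf c_0=\mathbf 1$ and $\sigma$ the sigmoid. Each coordinate has the form (3) with at most three read-outs. Since $\ln\sigma$ is $1$-Lipschitz, the gate condition in (4) does not involve the bias. Lipschitz activations, products, highway connections and convolutions of fixed length are built from cells with $\rho\equiv1$.

Fix the number of layers and their order. Suppose the embeddings have entries in $[-1,1]$ and all weight rows have $\ell_1$ norm at most $\beta\ge2$. Every state is then bounded by $\beta^{O(1)}$. Dividing each by its bound gives a network of constant depth and gain $\beta^{O(1)}$.

**Selective State Space Layers.** Discretizing $\dot c=\alpha(v-c)$, $\alpha>0$, by zero-order hold with step $\Delta(s)=\ln(1+e^s)$ gives (3) with $\rho=1-e^{-\alpha\Delta(s)}$. For every time scale $\alpha$,

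$$0\le(\ln\rho)'=\frac{\alpha\,\sigma(s)}{e^{\alpha\Delta(s)}-1}\le\frac{\sigma(s)}{\Delta(s)}\le1 .$$

So the gate condition again depends only on the norm of the weights that produce $s$.

## B Proof of Theorem 1

The map $z\mapsto\binom{\bar z}u$ has degree at most $|u|$, which proves part 3. The matrix $\binom xu$ on $X_L\times X_L$ is unitriangular when ordered by length, so $d\le L$. The case $d=0$ is trivial, and we assume $d\ge1$.

Put $H=\lceil\log L\rceil+1$, so that $2L\le2^H<4L$. Let $k$ be the least odd integer that is at least $8H^2\ln(4L/\epsilon)$. Set $r=dHk=O(d\log^4(L/\epsilon))$.

**Lemma 1.** *On $X_L$, $f$ is within $2\epsilon$ of a function*

$$G(x)=\mathbb E\sum_\tau\ \sum_{|\mathbf i|=n_\tau}\psi_\tau(x_{\mathbf i})\prod_{j=0}^{n_\tau}\lambda_{\tau,j}^{g_j}. \tag{5}$$

*Here $\tau$ ranges over a finite set and $n_\tau\le\min(r,L)$. The functions $\psi_\tau$ and decays $\lambda_{\tau,j}\in[0,1]$ are random, with a law independent of $x$. They always satisfy $\sum_\tau\|\psi_\tau\|_\infty\le\Lambda$, where $\log\Lambda=O(r\log L)$.*

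**Proof.** Let $p$ attain $\deg_\epsilon(f)$. Then $|p(z)|\le2$ whenever $|\bar z|\le L$.

*Step 1: a random layout.* An *address* is a binary word of length less than $H$. Order the addresses by in-order traversal of the binary tree, and identify them with the first $2^H-1$ of the $4L$ coordinates. The remaining coordinates will be blank.

Give the root the interval $\{1,\dots,|x|\}$. At an address $\alpha$ with nonempty interval $I_\alpha$, draw a uniformly random subset $J_\alpha\subseteq I_\alpha$ of size $\min(k,|I_\alpha|)$. Its lower median is the *pivot*, and $Z_\alpha$ is the letter at the pivot. The parts of $I_\alpha$ strictly left and right of the pivot become $I_{\alpha0}$ and $I_{\alpha1}$. If $I_\alpha$ is empty, then $Z_\alpha=\bot$ and both children are empty. The string $\bar Z$ is always a subsequence of $x$, and it equals $x$ if all intervals at depth $H$ are empty.

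Let $\delta=1/(2H)$. Call the split of an interval of length $\ell$ *bad* if a child is longer than $(1+\delta)\ell/2$. This is impossible for $\ell\le k$. For $\ell>k$, it requires more than half the sample to fall in one of two end segments, each shorter than $(1-\delta)\ell/2$. By Hoeffding's inequality for sampling without replacement, its conditional probability is at most $2e^{-k\delta^2/2}\le\epsilon/(2L)$.

Each split uses up a position, so there are at most $L$ splits. With probability at least $1-\epsilon/2$, none is bad. Intervals at depth $H$ then have length at most $L2^{-H}(1+\delta)^H\le\sqrt e/2<1$. Since $|p(Z)-f(\bar Z)|\le\epsilon$ always holds, the function

$$G(x):=\mathbb E\,p(Z)$$

is within $2\epsilon$ of $f(x)$.

*Step 2: expansion around the blank string.* Let $z^T$ agree with $z$ on $T$ and be blank elsewhere. Define

$$p_S(z)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(z^T).$$

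Möbius inversion gives $p=\sum_Sp_S$. The function $p_S$ depends only on the coordinates in $S$, and it vanishes if one of them is blank. It vanishes identically for $|S|>d$, because each summand of $p$ then ignores a coordinate of $S$. For $|S|\le d$ we have $|p_S|\le2^{d+1}$. At most $(4L)^d$ sets of addresses contribute.

*Step 3: histories.* Fix such a set $S$. Let $\bar S$ consist of its addresses and their ancestors, so $|\bar S|\le dH$. A *history* assigns to each $\alpha\in\bar S$ a nonempty set $J_\alpha\subseteq I_\alpha$ of size at most $k$, with the intervals computed from the pivots as above. Histories partition the event that all $I_\alpha$, $\alpha\in\bar S$, are nonempty. Outside that event, $p_S(Z)=0$.

Given $|I_\alpha|=\ell$, a specified set $J_\alpha$ is drawn with probability

$$\binom\ell k^{-1}=\int_0^1\theta^{\ell-k}\,k(1-\theta)^{k-1}\,d\theta\quad\text{if }|J_\alpha|=k,\qquad\qquad 0^{\,\ell-|J_\alpha|}\quad\text{if }|J_\alpha|<k.$$

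Take independent variables $\theta_\alpha$, with density $k(1-\theta)^{k-1}$ in the first case and equal to $0$ in the second. The history then has probability $\mathbb E\prod_\alpha\theta_\alpha^{|I_\alpha|-|J_\alpha|}$.

List $\bigcup_\alpha J_\alpha$ as $\mathbf i=(i_1<\dots<i_n)$, where $n\le\min(r,L)$. Replacing each $i_j$ by $j$ gives a *pattern*: a history on $\{1,\dots,n\}$ whose sets cover $\{1,\dots,n\}$. Medians and the conditions $J_\alpha\subseteq I_\alpha$ depend only on relative order. Hence histories on $x$ correspond bijectively to pairs of a pattern and a tuple $\mathbf i$ of matching length. There are at most $(L+1)^r$ patterns with $n\le L$.

Suppose that in the pattern, the interval of $\alpha$ is $\{s_\alpha+1,\dots,t_\alpha-1\}$. In $x$ we then have

$$|I_\alpha|-|J_\alpha|=e_\alpha+\sum_{s_\alpha\le j<t_\alpha}g_j,\qquad e_\alpha=t_\alpha-s_\alpha-1-|J_\alpha|\ge0 .$$

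The probability of the history is therefore

$$\mathbb E\Big[\prod_\alpha\theta_\alpha^{e_\alpha}\prod_{j=0}^n\lambda_j^{g_j}\Big],\qquad\lambda_j=\prod_{\alpha:\,s_\alpha\le j<t_\alpha}\theta_\alpha .$$

All pivots belong to $\mathbf i$, so for a fixed pattern $p_S(Z)$ is a function of $x_{\mathbf i}$. Let $\tau$ range over pairs of a set $S$ and a pattern, and let $\psi_\tau$ be this function times $\prod_\alpha\theta_\alpha^{e_\alpha}$. This gives (5) with $\Lambda=2^{d+1}(4L)^d(L+1)^r$. ∎

**Proof of part 1.** Expand each $\psi_\tau$ in indicators of words. By (2), the expression under the expectation in (5) is an untied layer of order at most $r$. These layers form a linear subspace of the finite-dimensional space $\mathbb R^{X_L}$, so the expectation is one too. ∎

**Proof of part 2.** Consider one term of (5), with its decays fixed. Let $Y$ be a sum of independent variables $\mathrm{Bin}(g_j,1-\lambda_j)$, $0\le j\le n$. Then $Y\le L$ and $\prod_j\lambda_j^{g_j}=\Pr[Y=0]$.

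Take $q$ from F1 with $\eta=\epsilon/(\Lambda(L+1)^r)$, and replace this probability by $\mathbb E\,q(Y)$. For each $\tau$ there are at most $(L+1)^r$ tuples $\mathbf i$, so (5) changes by at most $\epsilon$. Since $\log(1/\epsilon)=O(r)$, we have $\deg q=O(\sqrt{Lr\log L})$.

Write $q$ in the basis $\binom yb$, $b\le\deg q$. Vandermonde's identity gives

$$\mathbb E\binom Yb=\sum_{b_0+\dots+b_n=b}\ \prod_{j=0}^n\binom{g_j}{b_j}(1-\lambda_j)^{b_j}.$$

The product $\prod_j\binom{g_j}{b_j}$ counts the ways to select $b_j$ further positions in each gap $j$. Thus $\sum_{\mathbf i}\psi(x_{\mathbf i})\prod_j\binom{g_j}{b_j}$ is a linear combination of counts $\binom xu$ with $|u|=n+b$. Finally $n\le\min(r,L)\le\sqrt{Lr}$. The result is a plain layer of order $O(\sqrt{Lr\log L})$ within $3\epsilon$ of $f$. ∎

## C Proof of Proposition 1

**Lemma 2.** *Let $G$ be a tied layer of order $n$, and let $P,P'$ be fixed words. As $y$ ranges over strings with prescribed letter counts, $G(Py)-G(P'y)$ is a linear combination of the counts $\binom yu$ with $|u|\le n$.*

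**Proof.** Units of order zero are constant. Any other tied unit outputs

$$\sum_{\mathbf i}\prod_jw_j(x_{i_j})\prod_{t>i_1,\ t\notin\mathbf i}\lambda(x_t).$$

Terms with $i_1$ inside $y$ cancel in the difference. In any other term, let $u$ be the word that $\mathbf i$ selects from $y$. The gate factors from $y$ multiply to $\prod_{a\in\Sigma}\lambda(a)^{|y|_a-|u|_a}$, where $|y|_a$ counts the letter $a$. This product depends only on $u$. Summing over the occurrences of $u$ gives a constant times $\binom yu$. ∎

**Tied layers.** Choose $R=\Theta(L)$ and $M$ as in F3, with $M+R+2\le L$. If the list $\xi\in[R]^M$ contains $i$ exactly $m_i$ times, put

$$y(\xi)=\mathtt a^{m_1}\mathtt b\,\mathtt a^{m_2}\mathtt b\cdots\mathtt a^{m_R}\mathtt b .$$

The string $\mathtt{bb}\,y(\xi)$ always contains $\mathtt{bb}$. The string $\mathtt{ab}\,y(\xi)$ avoids it exactly when $\xi$ is surjective. So if $G$ is within $1/3$ of $\chi_{\mathtt{bb}}$, then

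$$\tfrac12\big(G(\mathtt{bb}\,y(\xi))-G(\mathtt{ab}\,y(\xi))\big)$$

is within $1/3$ of surjectivity. By Lemma 2, it is a combination of counts $\binom{y(\xi)}u$ with $|u|\le n$.

The letters $\mathtt a$ of $y(\xi)$ correspond to the entries of $\xi$. Group the occurrences of $u$ by the set of entries they use. The size of each group depends only on those entries, so $\binom{y(\xi)}u$ has degree at most $|u|$ in $\xi$. F3 now gives $n=\tilde\Omega(L^{3/4})$.

**Untied layers.** On strings of a fixed length, (2) has degree at most $n$. The string $\mathtt{ab}z_1\,\mathtt{ab}z_2\cdots\mathtt{ab}z_m$, with $m=\lfloor L/3\rfloor$, contains $\mathtt{bb}$ exactly when some $z_i=\mathtt b$. F2 gives $n=\Omega(\sqrt L)$. ∎

## D Proof of Theorem 2

Mapping $\bot$ to the identity shows that the padded language has the same syntactic monoid as the original one. If the language is star-free, F6 and F5 give $\deg_{1/9}(\chi)=\tilde O(\sqrt L)$. Theorem 1 then proves part 1.

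Otherwise the syntactic monoid is not aperiodic. There are then words $u,v,w$ such that $j\mapsto\chi(uv^jw)$ is eventually periodic but not eventually constant. This sequence changes sign $\Omega(L)$ times while $|uv^jw|\le L$.

Classify the occurrences of a word $s$ in $uv^jw$ by the number $e$ of copies of $v$ that they meet. This gives $\binom{uv^jw}s=\sum_{e\le|s|}\gamma_e\binom je$, with $\gamma_e$ independent of $j$. A plain layer of order $n$ is therefore a polynomial of degree at most $n$ in $j$. It has at most $n$ sign changes, so $n=\Omega(L)$. ∎

## E Proof of Theorem 3

A *cascade* consists of finitely many flip-flops, with values in $\{\pm1\}$ and fixed initial values, running on an input $z\in\Gamma^N$. At step $t$, each flip-flop keeps its value, writes $+1$, or writes $-1$. Its instruction is a function of $t$, of $z_t$, and of the values at times $t-1$ and $t$ of the flip-flops it *reads*. The reading relation is acyclic. The cascade has *fan-in* $M$ if each flip-flop reads at most $M$ others, and *depth* $D$ if directed paths have at most $D$ vertices.

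**Lemma 3.** *Let $N=2^H$, and let $F(z)$ be the final value of a flip-flop in a cascade of depth $D$ and fan-in $M\ge1$. Then $F$ has quantum query complexity $O\big((2M)^D(2H+2)^{2D}\sqrt N\big)$.*

**Proof.** Write $j\prec i$ if $i$ reads $j$ directly or indirectly. Suppose two runs agree on all $j\prec i$ at time $t-1$ and see the same letter at step $t$. By induction along $\prec$, flip-flop $i$ then receives the same instruction in both. The *effect* of an interval on $i$ is the last value written to $i$ during it, or "none" if there is no write.

*A search for a differing letter.* Suppose $F(z)\ne F(z')$. A *position* is a tuple $(I,i,P,b)$ consisting of a dyadic interval, a flip-flop, one of the two runs (the *leader*), and a sign. We maintain two properties:

- (a) The runs agree on all $j\prec i$ just before $I$.
- (b) The effect of $I$ on $i$ is $b$ in the leader, and is not $b$ in the other run.

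Start with $I=[N]$ and the output flip-flop. Let $b$ be the opposite of its initial value, and let the run that ends with $b$ lead. Given a position, split $I$ into halves $I_0,I_1$ and apply the first rule that fits.

1. *Descent.* The runs differ on some $j\prec i$ at the end of $I_0$. Take the first such $j$ in a fixed list. By (a), exactly one run ends $I_0$ with a value $b'$ of $j$ different from the value it started $I_0$ with. Move to $(I_0,j,\text{that run},b')$.
2. *Ordinary right.* The leader writes to $i$ during $I_1$. Move to $(I_1,i,P,b)$.
3. *Ordinary left.* Neither run writes to $i$ during $I_1$. Move to $(I_0,i,P,b)$.
4. *Swap.* Only the other run writes to $i$ during $I_1$. By (b), its effect is $-b$. Move to $(I_1,i,\text{the other run},-b)$.

Each rule preserves (b). Moves to $I_0$ preserve (a) by transitivity of $\prec$, and moves to $I_1$ preserve it because rule 1 did not apply. After $H$ moves we have $I=\{t\}$, and (a) and (b) force $z_t\ne z'_t$. Call the resulting sequence of positions a *play*.

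*Counting records.* The *record* of a play is obtained by erasing its intervals. It determines which moves are descents, swaps and ordinary moves.

The flip-flops visited form a subsequence of a maximal directed path from the output. There are at most $(2M)^D$ such subsequences. After a swap, the new non-leader has no write to $i$ in the current interval, so there is at most one swap per flip-flop. For each flip-flop visited, it thus suffices to specify when it is entered, the pair $(P,b)$ on entry, and when it swaps, if at all. The number of records is at most

$$Q=(2M)^D\big(4(H+1)^2\big)^D .$$

*The vectors.* Fix a play $\tau$. The event that $(z,z')$ produces $\tau$ is a conjunction of three kinds of conditions: conditions on $z$, conditions on $z'$, and equalities between the two runs at specified flip-flops and times.

To see this, note that the start prescribes both outputs. A descent requires equality at the midpoint for the flip-flops below $i$ that are listed before $j$, and it prescribes the values of $j$ in each run. The other moves require equality at the midpoint for all $j\prec i$, together with conditions on the individual runs. The indicator of the event therefore has the form

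$$\alpha_\tau(z)\,\beta_\tau(z')\,\mathbf 1[\phi_\tau(z)=\phi_\tau(z')],$$

where $\alpha_\tau,\beta_\tau\in\{0,1\}$ collect all the one-sided conditions.

Let $p_\tau$ and $q_\tau$ count the ordinary moves led by the first and the second run. With orthonormal vectors $e_\phi$, define

$$u_{z,t}=\bigoplus_{\tau\text{ ending at }t}2^{(p_\tau-q_\tau)/4}\alpha_\tau(z)\,e_{\phi_\tau(z)},\qquad v_{z',t}=\bigoplus_{\tau\text{ ending at }t}2^{(q_\tau-p_\tau)/4}\beta_\tau(z')\,e_{\phi_\tau(z')}.$$

A pair with different outputs produces exactly one play, and that play ends at a differing letter. A pair with equal outputs produces none. So the identity in F4 holds.

Now fix $z$ and a record, which fixes $p=p_\tau$ and $q=q_\tau$. Descents go left and swaps go right. If $\alpha_\tau(z)=1$, an ordinary move led by the first run goes right exactly when that run writes to $i$ in $I_1$. Only $q$ directions remain free, so at most $2^q$ plays contribute. Their total contribution to $\sum_t\|u_{z,t}\|^2$ is at most

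$$2^q\,2^{(p-q)/2}=2^{(p+q)/2}\le\sqrt N .$$

The same argument applies to $v$. Hence F4 holds with $T=Q\sqrt N$. ∎

The next lemma shows that errors in the read-outs do not accumulate over time.

**Lemma 4.** *Run a cell twice, on the same tokens and from the same initial value, with read-outs satisfying $\max_t\|s[t]-s'[t]\|_\infty\le\eta$. Then $\max_t|c[t]-c'[t]|\le3B\eta$.*

**Proof.** Fix $t$, and assume by symmetry that $\rho_t\ge\rho'_t$. By (4), $\rho_t-\rho'_t\le(1-e^{-B\eta})\rho_t\le B\eta\rho_t$. Also

$$c[t]-c'[t]=(1-\rho_t)\big(c[t-1]-c'[t-1]\big)+\rho_t(v_t-v'_t)+(\rho_t-\rho'_t)\big(v'_t-c'[t-1]\big).$$

Hence $|c[t]-c'[t]|\le(1-\rho_t)\,|c[t-1]-c'[t-1]|+3B\eta\rho_t$, and induction on $t$ finishes the proof. ∎

**Proof of Theorem 3.** Extend the network to blanks by setting $\rho(\bot,\cdot)=v(\bot,\cdot)=0$. On a padded input $z$ it then outputs $f(\bar z)$. Append blanks so that the length $N$ is a power of two with $4L\le N<8L$.

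Fix an integer $m$. By induction on the level $l$, we give each cell $c$ a random cascade of depth at most $l$ with $m$ distinguished flip-flops. Their average is denoted $\hat c[t]$. All random choices are independent of the input and are built into the cascade.

*Read-outs.* For each $\mathbf w_k$, draw $m$ coordinates independently. Coordinate $e$ has probability $|\mathbf w_{k,e}|$, and with the remaining probability the draw is void. Each drawn coordinate names a lower cell and one of the times $t-1,t$. Attach an independent copy of the cascade of that cell. Let $\hat s_k[t]$ be the average of the corresponding estimates, each multiplied by the sign of its weight, with void draws counting as zero. Put $\hat\rho_t=\rho(z_t,\hat s[t])$ and $\hat v_t=v(z_t,\hat s[t])$.

*New flip-flops.* Add $m$ flip-flops with independent initial values of mean $c[0]$. Draw independent uniform numbers $U_{j,t}\in[0,1]$. At step $t$, flip-flop $j$

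- writes $+1$ if $U_{j,t}<\hat\rho_t(1+\hat v_t)/2$;
- writes $-1$ if $\hat\rho_t(1+\hat v_t)/2\le U_{j,t}<\hat\rho_t$;
- keeps its value otherwise.

The fan-in is at most $Bm^2$.

*Error.* Fix the input and condition on the choices made for the read-outs. The new flip-flops are then independent, and their common mean obeys (3) with read-outs $\hat s$.

Consider at most $N+1$ averages, each of $m$ independent variables in $[-1,1]$. By the sub-Gaussian maximal inequality, their largest deviation from their means has expectation at most

$$\theta=\sqrt{2\ln(2N+2)/m}.$$

Let $E_l$ be the supremum of $\mathbb E\max_t|\hat c[t]-c[t]|$ over inputs and over cells of level at most $l$, with $E_0=0$. Replacing the lower estimates by their true values, and then bounding the sampling error, gives

$$\mathbb E\max_t|\hat s_k[t]-s_k[t]|\le E_{l-1}+\theta .$$

There are at most $B$ read-outs, so Lemma 4 yields $E_l\le\theta+3B^2(E_{l-1}+\theta)$. Thus $E_l+\theta\le4B^2(E_{l-1}+\theta)$, and $E_D\le(2B)^{2D}\theta$. Some $m=O((2B)^{4D}\epsilon^{-2}\log L)$ makes $E_D\le\epsilon/2$.

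Let $F(z)$ be the final value of the first distinguished flip-flop of the output cell. By symmetry $\mathbb EF(z)=\mathbb E\hat c[N]$, which is within $\epsilon/2$ of $f(\bar z)$. By Lemma 3 and F5, every realization of $F$ is within $\epsilon/2$ of a polynomial of degree

$$O\big((2Bm^2)^D(2\log N+2)^{2D}\sqrt N\log(1/\epsilon)\big)\le A\sqrt L .$$

The average of these polynomials is within $\epsilon$ of $f(\bar z)$. ∎

## F Proofs of Theorem 4 and Proposition 2

**Theorem 4.** For part 1, apply Theorem 3 with error $\epsilon/3$ and then Theorem 1. Enlarging $C$ absorbs the logarithmic factors.

For part 2, put $B=4\ln(100L)$. The first cell starts at $0$, has $\rho\equiv1$, and stores $c^{(1)}[t]=\mathbf 1[x_t=\mathtt b]$. The second starts at $-1$ and has

$$s[t]=\tfrac12\big(c^{(1)}[t-1]+c^{(1)}[t]\big),\qquad\rho_t=\sigma\big(B(s[t]-\tfrac34)\big),\qquad v_t=1 .$$

Its output is $f_0=1-2\prod_t(1-\rho_t)$. Each $\rho_t$ is within $e^{-B/4}=1/(100L)$ of the indicator that $x_{t-1}x_t=\mathtt{bb}$. Hence $|f_0-\chi_{\mathtt{bb}}|\le1/50$ on $X_L$. Since $1/4+1/50<1/3$, Proposition 1 applies. ∎

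**Proposition 2.** Use the same $B$, the alphabet $\{1,2,3,4\}$, and two cells $p,q$ starting at $0$.

- Cell $q$ has value $\mathbf 1[x_t=2]$ and write rate $\sigma(B(\beta_{x_t}-p[t-1]))$, where $\beta=(\frac32,\frac12,-\frac12,-\frac12)$.
- Cell $p$ has value $\mathbf 1[x_t=4]$ and write rate $\sigma(B(\beta'_{x_t}+q[t-1]))$, where $\beta'=(-\frac32,-\frac32,\frac12,-\frac12)$.

With hard thresholds in place of sigmoids, the word $12$ performs $q\leftarrow1-p$, and the word $34$ performs $p\leftarrow q$. While the true states are within $1/4$ of these ideal ones, each write rate is within $1/(100L)$ of its ideal value. The error therefore grows by at most $1/(100L)$ per step and never exceeds $1/100$.

The block $P=12123434$ flips $p$, and the block $P'=12341234$ preserves it. The two blocks have the same letter counts. Let $y$ be a concatenation of $m=\lfloor L/8\rfloor-1$ blocks, chosen by $m$ bits.

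If a layer $G$ of order $n$ is within $1/4$ of the output $p$, then $G(Py)-G(P'y)$ has the sign of the parity character of these bits. It has degree at most $n$ in the bits, by Lemma 2 for tied layers and by (2) for untied ones. A polynomial of degree below $m$ is orthogonal to that character, so it cannot share its sign. Hence $n\ge m$. ∎

## G Proof of Theorem 5

**Part 1.** On $X_L$, the diagonal of either kernel is at most

$$\sum_n\binom Ln^2\frac1{(n!)^2}\le\Big(\sum_n\frac{L^n}{(n!)^2}\Big)^2\le e^{4\sqrt L}.$$

The kernel $K^\star$ has a feature map with one component for each $n$ and each $u\in\Sigma^n$:

$$\Phi_u(x)(\theta)=\frac1{n!}\sum_{\mathbf i:\,x_{\mathbf i}=u}\ \prod_{j=0}^n\theta_j^{g_j}\ \in\ L^2([0,1]^{n+1}).$$

Let $P_e$ be the orthonormal Legendre polynomials on $[0,1]$, so $|P_e|\le\sqrt{2e+1}$. For $\lambda\in[0,1]$, put $R_\lambda=\sum_{e=0}^LP_e(\lambda)P_e$. Then $\|R_\lambda\|_2\le L+1$, and

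$$\int_0^1R_\lambda(\theta)\,\theta^g\,d\theta=\lambda^g\qquad(0\le g\le L).$$

On $X_L$, a term of (5) is thus the inner product of $\Phi(x)$ with the vector whose $u$-component is $n!\,\psi(u)\prod_jR_{\lambda_j}(\theta_j)$. That vector has norm at most

$$n!\,\|\psi\|_\infty\,|\Sigma|^{n/2}(L+1)^{n+1}.$$

By the triangle inequality, $f$ has a $2\epsilon$-approximation of norm $\exp(O(r\log(L|\Sigma|)))$. Rescaling $\epsilon$ and bounding $r$ by Theorem 3 proves the first claim.

For the second, let $G=\sum_{|u|\le n}\gamma_u\binom{\cdot}{u}$ be the layer from Theorem 4, with $n\le\min(L,AL^{3/4})$. Möbius inversion gives

$$\gamma_u=\sum_{T\subseteq[|u|]}(-1)^{|u|-|T|}G(u_T).$$

Since $|G|\le2$ on $X_L$, we get $|\gamma_u|\le2^{n+1}$. Thus $\|G\|_{K^{\rm pl}}\le n!\,2^{n+1}|\Sigma|^{(n+1)/2}$, which suffices after enlarging $C$.

**Part 2.** Let $m=\lfloor L/4\rfloor$, and name $4m$ of the letters $(i,j,y)\in[m]\times\{1,2\}\times\{\pm1\}$. For $w\in\{\pm1\}^{m\times2}$, let $f_w$ be the output of a cell that starts at $-1$, writes $+1$ on letters with $y\,w_{ij}=-1$, and otherwise keeps its value. On the string $x(j,y)=((i,j_i,y_i))_{i\le m}$, it outputs the $\pm1$-valued OR of the bits $z_i=y_iw_{i,j_i}$, with input $-1$ read as true.

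By F2 and linear programming duality, there are $d=\Omega(\sqrt m)$ and $\varphi:\{\pm1\}^m\to\mathbb R$ such that

$$\mathbb E|\varphi|=1,\qquad\mathbb E[\varphi\cdot\mathrm{OR}]>\tfrac13,\qquad\hat\varphi(S)=0\ \text{ for }|S|<d.$$

Scale $K$ so that its feature map satisfies $\|\Phi\|\le1$. Suppose each $f_w$ is within $1/4$ of $\langle\Theta(w),\Phi(\cdot)\rangle$, where $\|\Theta(w)\|\le R$. Write $\Phi_j(y)=\Phi(x(j,y))$ and $S_j=\{(i,j_i):i\in S\}$. Averaging over uniform $w,j,y$ gives

$$\frac1{12}<\mathbb E\big[\varphi(z)\,\langle\Theta(w),\Phi_j(y)\rangle\big]=\mathbb E_j\sum_{|S|\ge d}\hat\varphi(S)\,\big\langle\hat\Theta(S_j),\hat\Phi_j(S)\big\rangle .$$

We have $|\hat\varphi(S)|\le1$. A fixed subset of $[m]\times\{1,2\}$ of size at least $d$ is of the form $S_j$ with probability at most $2^{-d}$. By Cauchy–Schwarz and Parseval, the right side is at most $2^{-d/2}R$. Hence $R\ge2^{d/2}/12$.

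**Part 3.** Scale $K$ so that $\max_{x\in X_L}K(x,x)=1$. The string $\mathtt a^L$ shows that $\beta_n\le\binom Ln^{-2}$ for $n\le L$. For $|x|\le L/2$, it follows that

$$\beta_nK_n(x,x)\le\binom{|x|}n^2\binom Ln^{-2}\le4^{-n}.$$

Let $G$ have norm $R$ and be within $1/4$ of $f_0$. Deleting its components of order above $n$ changes it by at most $R\,2^{-n}$ on these shorter strings. Take $n=\lceil\log(20R)\rceil$. The result is a plain layer of order $n$ within $\frac14+\frac1{50}+\frac1{20}<\frac13$ of $\chi_{\mathtt{bb}}$ on $X_{\lfloor L/2\rfloor}$. Proposition 1 gives $\log R=\tilde\Omega(L^{3/4})$. ∎
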